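\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{restated}{Theorem~\ref{thm:main}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\tTheta}{\tilde{\Theta}}
\newcommand{\tL}{\tilde{L}}
\DeclareMathOperator{\re}{Re}

\title{A Tale of One Half-Ball: A Short Proof that\\ Hidden Symmetries Induce Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Tying the weights of a neural network can break its parameter symmetries without erasing their effect on the loss. Xie and Smidt proved that, under four conditions, such a hidden symmetry forces the constrained loss to have a second local minimum. Their argument constructs a critical point on a hyperplane, decides whether it is a saddle, and if so descends from it on both sides. How much of this is needed? We prove the same theorem by minimizing the loss once, over a closed half-ball that excludes the known minimum. If the minimizer lands on the flat face, a single inequality shows that it is a local minimum all the same. The proof takes three short paragraphs and uses only elementary calculus, with no auxiliary lemmas and no saddle case. We also show by example that none of the four conditions can be dropped.
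\end{abstract}

\section{Introduction}

\textit{It is a far, far shorter proof\ldots} (after Dickens)

\medskip

Architectures such as group convolutions \cite{cohen} and Deep Sets \cite{zaheer} build the symmetry of a task into a network by sharing weights. Their parameters therefore form a linear subspace of the parameters of an ordinary network. Training within this subspace can be difficult, and loosening the constraint during training has been found to help \cite{pertigkiozoglou,manolache}.

A geometric explanation was offered by Xie and Smidt \cite{xie}. In that work, a symmetry of the unconstrained parameters that does not preserve the constrained subspace is called hidden. The main theorem \cite[Theorem~3.3]{xie} concerns a hidden symmetry whose fixed points meet the constrained subspace in a hyperplane. Under suitable conditions, a local minimum off this hyperplane cannot be the only local minimum. The result has since informed comparisons of optimizers for equivariant models \cite{stupariu}. The original proof, which is the only one we know of, rests on a lemma about critical points, two lemmas about minima and boundaries, and an analysis of the loss near a saddle.

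This leads to our question: \textbf{Can the second minimum be found directly, without first constructing and classifying a critical point?} We show that it can. It is a lowest point of the closed half-ball on the far side of the hyperplane.

The paper is arranged as follows. Section~\ref{sec:background} fixes the setting. Section~\ref{sec:main} explains the idea, states the theorem, and compares the two proofs. Section~\ref{sec:examples} tests the hypotheses on small examples. Appendix~\ref{sec:related} credits related ideas, and the complete proof is in Appendix~\ref{sec:proofs}.

There are three points to take away:
\begin{itemize}
    \item One minimization, over one half-ball, produces the second minimum.
    \item The flat face of the half-ball cannot trap a minimizer by hiding a descent direction of first or second order. Symmetry takes care of the first order and a change of sign takes care of the second.
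    \item Each of the four conditions is used at one step of the proof, and the theorem fails without any one of them.
\end{itemize}

\section{Background}
\label{sec:background}

We recall what is needed from \cite{xie} and keep its notation.

\subsection{Parameter symmetries and constraints}

Let $f_\theta$ be a family of networks whose parameters range over a real Hilbert space $\Theta$, usually $\R^N$. The loss $L:\Theta\to\R$ is a differentiable function that depends on $\theta$ only through $f_\theta$. A constrained model is given by a finite-dimensional subspace $\tTheta\subset\Theta$, and we write $\tL=L|_{\tTheta}$ for its loss.

\begin{definition}[Hidden symmetry]
Let a group $H$ act on $\Theta$ so that $f_{h\theta}=f_\theta$ for all $h\in H$ and $\theta\in\Theta$. The symmetry is \emph{hidden} if it does not preserve $\tTheta$. Its action is \emph{unitary} if each $h$ is linear and preserves the inner product.
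\end{definition}

Permuting the neurons of a layer is the basic example. It leaves the network function unchanged, but usually destroys a prescribed pattern of shared weights. We will use only unitarity and the identity $L(h\theta)=L(\theta)$, so $L$ may also include weight decay.

\begin{definition}[Fixed point subspaces]
We write
\[
\Theta_H=\{\theta\in\Theta: h\theta=\theta\text{ for all }h\in H\},
\qquad
\tTheta_H=\Theta_H\cap\tTheta,
\]
and call $\tTheta_H$ the \emph{hidden fixed point subspace}.
\end{definition}

\subsection{Critical points and minima}

As in \cite{xie}, the minima counted by the theorem are local minima of $\tL$.

\begin{definition}[Nondegeneracy]
A critical point of $\tL$ is \emph{nondegenerate} if $\tL$ is twice differentiable there with invertible Hessian. Otherwise it is \emph{degenerate}.
\end{definition}

Besides the chain rule, we need three facts from calculus. A continuous function attains its minimum on a nonempty compact set. At a critical point $\theta$ with Hessian $A$, we have $\tL(\theta+u)=\tL(\theta)+\frac12u\cdot Au+o(|u|^2)$. If this $A$ is positive definite, then $\theta$ is a strict local minimum.

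\section{Minima of constrained networks}
\label{sec:main}

This section gives the statement and the idea behind it. The proof is in Appendix~\ref{sec:proofs}.

\subsection{Minimizing over a half-ball}

Suppose $\tTheta_H$ is a hyperplane in $\tTheta$, and we know a local minimum on one side of it. Take a lowest point of a closed half-ball on the other side. If the loss increases outward along the round face, the only danger is that this point lies on the flat face, and that the loss keeps falling beyond it.

The loss cannot fall to first order. Symmetry makes the gradient tangent to the flat face, so a small step of steepest descent would stay in the half-ball. Nor can it fall to second order. The curvature along $v$ equals the curvature along $-v$, and one of these two directions stays in the half-ball. At a nondegenerate point, these two orders settle the matter.

\subsubsection*{Conditions:}
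\begin{enumerate}
    \item[C1] $(\Theta_H^\perp\cap\tTheta)+\tTheta_H=\tTheta$.

    The constrained subspace meets $\Theta_H$ at a right angle.

    \item[C2] $\dim\tTheta_H=\dim\tTheta-1$.

    The hidden fixed point subspace has two sides.

    \item[C3] There is a radius $C>0$ such that $\hat r\cdot\nabla L(C\hat r)>0$ for every unit vector $\hat r\in\tTheta$.

    This keeps minimizers off the round face. Nothing is assumed at other radii.

    \item[C4] The minimum of $L$ over $B=\{\theta\in\tTheta_H:|\theta|\le C\}$ is attained at some point $\theta^*$ that is not a degenerate critical point of $\tL$.

    This hypothesis appears in two forms in \cite{xie}. The main text asks that the minimum on $\tTheta_H$, which the proof there takes over $B$, be nondegenerate for $\tL$. The appendix asks that every critical point be nondegenerate. Each form implies ours. Section~\ref{sec:ball} shows why the minimum has to be taken over $B$.
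\end{enumerate}

\begin{theorem}[Hidden symmetry induced minima \cite{xie}]
\label{thm:main}
Let $H$ be a hidden symmetry with unitary action, and assume C1--C4. If $\tL$ has a local minimum $\theta_1\notin\tTheta_H$, then it has another local minimum $\theta_2\neq\theta_1$.
\end{theorem}

The group need not be finite, $\theta_1$ need not lie in the ball of radius $C$, and the minimizer over $B$ need not be unique.

\subsection{Comparison with the original proof}

The proof in \cite[Appendix~D]{xie} works outward from the hyperplane. It minimizes over $B$ and uses a boundary lemma to place the minimizer inside $B$. It then applies Lemma~3.2 of that paper to make this point critical for $\tL$, and asks whether it is a local minimum or a saddle. Most of the work lies in the saddle case. There one picks a direction of negative curvature, shows that it is transverse to the hyperplane, and estimates a Taylor remainder to get below the minimum over $B$. Two further minimizations, over the two half-balls, and a boundary lemma then give two local minima.

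We owe the half-balls to that proof, as well as the way symmetry acts on the gradient. The difference is that we start from a minimizer over a half-ball. Minimality over $B$ controls only the directions inside the hyperplane, which is why the original argument must allow for a saddle. Minimality over a half-ball controls every direction up to sign. The saddle case therefore disappears, and with it the construction of a descent direction, its transversality, and the second half-ball.

The supporting lemmas are not needed either. Criticality comes from the same inequality as the sign of the Hessian, by testing one vector. The round face is handled by shrinking a point toward the origin.

\section{Examples}
\label{sec:examples}

The following examples test the hypotheses and play no part in the proof. Any $H$-invariant function $L$ is the loss of a toy model with symmetry $H$: let $f_\theta$ be the constant function $L(\theta)$ and take the output as the loss. It is therefore enough to specify $L$.

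\subsection{Dropping one condition}

In each example below, three of the conditions hold, yet $\tL$ has exactly one local minimum and it lies off $\tTheta_H=\{0\}$. In the last three, $\Theta=\CC^d$ is viewed as a real space, $\tTheta=\R^d$, and $H$ is the group of cube roots of unity acting by multiplication. Then $\Theta_H=\{0\}$, so C1 holds. Whenever C3 is claimed, $C=2$ works.

\paragraph{Without C1.}
Let $H$ act on $\R^2$ by $(x,y)\mapsto(x,\pm y)$, let $\tTheta$ be the line $x=y$, and take $L=(x-1)^2+y^2$. Then $\tL$ is a strictly convex quadratic with minimum at $(\frac12,\frac12)$.

\paragraph{Without C2.}
Take $d=2$ and $L=|z|^4-|z|^2-\re(z_1^3+z_1z_2^2)$. In polar coordinates, $\tL=r^4-r^2-r^3\cos\varphi$. The origin is a nondegenerate local maximum. A local minimum must have $\varphi=0$ and $4r^2-3r-2=0$, and this equation has just one positive root.

\paragraph{Without C3.}
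Take $d=1$ and $L=2\re z^3-3|z|^2$. Then $\tL(t)=2t^3-3t^2$ has a nondegenerate local maximum at $0$ and its only local minimum at $1$.

\paragraph{Without C4.}
Take $d=1$ and $L=p(z):=3|z|^4-4\re z^3$. Then $\tL'(t)=12t^2(t-1)$, so $0$ is an inflection point and $1$ is the only local minimum.

\subsection{Nondegeneracy outside the ball}
\label{sec:ball}

One might try to impose C4 at a global minimizer on $\tTheta_H$, even when that point lies outside the ball of C3. The theorem would then be false.

Let $\Theta=\R\times\CC$ and $\tTheta=\R\times\R$, with the cube roots of unity acting on the second factor. Conditions C1 and C2 hold. Define $a$ by $a(0)=0$ and $a'(x)=x(x-5)(x-12)$, so that its unique global minimum is $a(12)=-288$. Choose a smooth function $\chi$ equal to $1$ for $x\le3$ and to $0$ for $x\ge4$. With $p$ as above, put
\[
L(x,z)=Ma(x)+\chi(x)\arctan p(z)-(1-\chi(x))\arctan|z|^2 .
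\]
Since $a'>0$ on $[3,4]$ and $\arctan$ is bounded, we can fix $M\ge1$ so that $\partial_xL>0$ whenever $3\le x\le4$. Every critical point $(x,t)$ of $\tL$ then has $x\in\{0,5,12\}$. The function $-\arctan t^2$ has no local minimum, so the only local minimum of $\tL$ is $(0,1)\notin\tTheta_H$.

The global minimizer on $\tTheta_H$ is $(12,0)$, where the Hessian $\operatorname{diag}(84M,-2)$ is invertible. Finally, on the circle $x^2+t^2=4$ we have
\[
(x,t)\cdot\nabla\tL(x,t)\ \ge\ 30x^2+\frac{12t^3(t-1)}{1+p(t)^2}.
\]
The fraction is positive when $x=0$. It is negative only for $0<t<1$, where it exceeds $-12$ and $x^2>3$. Thus C3 holds with $C=2$.

\section{Conclusion}

The second minimum forced by a hidden symmetry can be found by minimizing over a single half-ball. Symmetry keeps the gradient tangent to the flat face, and the Hessian takes the same value on opposite directions. Together with nondegeneracy, these two observations prove the theorem of Xie and Smidt.

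The theorem does not compare the losses at the two minima, and our proof does not either. Our examples also show that a version in higher codimension would need further hypotheses. Finding natural ones for wide equivariant layers would be of interest.

\appendix

\section{Other related works}
\label{sec:related}

The individual ingredients of our proof are classical. That an invariant function has an invariant gradient at a fixed point is the observation behind the principle of symmetric criticality of Palais \cite{palais}. Testing a constrained minimizer along feasible directions is the usual way to derive optimality conditions \cite[Chapter~12]{nocedal}. It is also standard that a quadratic form which is nonnegative on a half-space is nonnegative everywhere. Half-spaces of subspaces appear as ``first-order cones'' in work on second-order optimality conditions \cite{baccari,behling}. Our contribution is the shorter route from these facts to the theorem.

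Functions whose gradient is tangent to a boundary are studied in Morse theory for manifolds with boundary \cite{kronheimer,borodzik}. There, critical points on the boundary are sorted into stable and unstable ones, much like the two cases in \cite{xie}. For neural networks, critical points that arise from coinciding neurons were analyzed in \cite{fukumizu,simsek}. More recently, equivariant degree theory has been used to detect critical orbits of invariant losses \cite{liu}. The proof below does not rely on any of these results.

\section{Proofs}
\label{sec:proofs}

\begin{restated}[Hidden symmetry induced minima]
Let $H$ be a hidden symmetry with unitary action, and assume C1--C4. If $\tL$ has a local minimum $\theta_1\notin\tTheta_H$, then it has another local minimum $\theta_2\neq\theta_1$.
\end{restated}

\begin{proof}
By C1 and C2, $\tTheta_H$ is a hyperplane in $\tTheta$ with a unit normal $n\in\Theta_H^\perp\cap\tTheta$. Choose its sign so that $n\cdot\theta_1<0$, and let $\theta_2$ be any minimizer of $L$ on the compact half-ball
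\[
D=\{\theta\in\tTheta:\ |\theta|\le C,\ n\cdot\theta\ge0\}.
\]
Then $\theta_2\ne\theta_1$. Also $|\theta_2|<C$, since otherwise C3 would give $s\theta_2\in D$ a smaller loss for $s$ slightly below $1$. If $n\cdot\theta_2>0$, then $\theta_2$ is interior to $D$ in $\tTheta$ and we are done.

Otherwise $\theta_2\in B\subset D$. Then $\theta^*$ also minimizes $L$ on $D$, so we may take $\theta_2=\theta^*$. Because $|\theta^*|<C$, every $v\in\tTheta$ with $n\cdot v\ge0$ satisfies $\theta^*+tv\in D$ for small $t\ge0$, and hence
\begin{equation}
\label{eq:onesided}
L(\theta^*+tv)\ge L(\theta^*)\qquad\text{for all small }t\ge0.
\end{equation}

Each $h\in H$ is unitary and preserves $L$, so $h\nabla L(\theta^*)=\nabla L(h\theta^*)=\nabla L(\theta^*)$. Thus $\nabla L(\theta^*)\in\Theta_H$, and $g=\nabla\tL(\theta^*)$ satisfies $n\cdot g=n\cdot\nabla L(\theta^*)=0$. We may therefore put $v=-g$ in \eqref{eq:onesided}, and the first-order term gives $-|g|^2\ge0$. So $\theta^*$ is a critical point of $\tL$, and by C4 it has an invertible Hessian $A$. The second-order term of \eqref{eq:onesided} now gives $v\cdot Av\ge0$ whenever $n\cdot v\ge0$. Replacing $v$ by $-v$ extends this to all $v\in\tTheta$. Being positive semidefinite and invertible, $A$ is positive definite, so $\theta_2=\theta^*$ is a strict local minimum of $\tL$.
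\end{proof}

\begin{remark}
The point $\theta_1$ served only to choose a side. Running the argument with each sign of $n$ shows that either $\theta^*$ is a strict local minimum of $\tL$, or both open half-balls contain a local minimum. This recovers the alternative obtained inside the proof in \cite{xie}.
\end{remark}

\begin{remark}
If $\tL(\theta)\to\infty$ as $|\theta|\to\infty$, as for a nonnegative loss with weight decay, then $\tL$ attains its minimum on every closed half-space. The proof then works with $C=\infty$ and without C3, and $\theta^*$ in C4 becomes a global minimizer on $\tTheta_H$.
\end{remark}

\end{document}
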